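# A FIRST-ERROR PROOF OF SELECTIVE CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective–Certify screens uncertain edits cheaply, verifies a route or an obstruction at high confidence, and restarts when verification disagrees. This note gives a short, self-contained proof of its main guarantee. The proof splits the run once, at the first wrong verdict. Up to that point the algorithm follows a fixed list of tests, and all later work has bounded expectation. The length of one test is bounded by solving a quadratic, with no overshoot estimate. A single two-sided formula then gives finite stopping, the leading constant, the route-local screening term and the cost of infeasible instances, with no relative-entropy argument. The formula also shows that the known screening bound is an equality up to a constant.

## 1 INTRODUCTION

An upgrade planner that misjudges one edit can waste queries in several ways. It may screen irrelevant edits, verify an expensive route, check a nonexistent obstruction, or start again. A cost analysis must show that this waste is negligible as the confidence requirement grows.

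Anonymous (2027), called *the source* below, introduced Selective–Certify and established this in its Theorem 1. The algorithm is an instance of the explore–verify framework of Karnin (2016). The source's proof estimates the kinds of waste separately. It bounds test lengths through a Gaussian overshoot lemma, and it obtains the matching lower bound from an information inequality for all safe policies.

None of these three steps is necessary. Every kind of waste comes after a wrong verdict, so one estimate covers them all. The remaining work is a fixed list of tests, each with a mean length that can be computed to within a constant. The algorithm and its guarantee belong to the source. The contribution here is a simpler proof under the same assumptions, with a slightly sharper conclusion.

## 2 THE CERTIFICATION CONTRACT

**Routes and labels.** A known finite directed acyclic graph has a start node and a set of terminals. Edge $e$ carries a label $j(e)\in[p]$ and gains $b_e\theta_{j(e)}$, where $\theta_j\in\{-\gamma_j,+\gamma_j\}$. The numbers $b_e,\gamma_j>0$ are known and the signs are not.

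A route $P$ from the start to a terminal is *eligible* if $\sum_{e\in P}b_e\gamma_{j(e)}\ge u$, for a given target $u\ge0$. It is *positive* if every label in its label set $U(P)$ has positive sign. An instance is *feasible* if some eligible route is positive. A *blocking set* is a set of labels that meets every eligible route.

**Queries and costs.** Any label $j$ may be queried at any time, giving an independent $\mathcal N(\theta_j,\sigma^2)$ observation with known $\sigma$. Let $N$ count all queries. For $\delta\in(0,1)$ and $J\subseteq[p]$, put

$$\ell=\log(1/\delta),\qquad c_j=\frac{\sigma^2}{2\gamma_j^2},\qquad c(J)=\sum_{j\in J}c_j,\qquad C_\theta(u)=\min_{P\text{ positive eligible}}c(U(P)).$$

**Tests and verdicts.** A test of $j$ at $(+a,-b)$ draws new observations $Y_1,Y_2,\ldots$ and tracks $Z_n=2\gamma_j\sum_{i\le n}Y_i/\sigma^2$. It stops as soon as $Z_n\ge a$, with a positive verdict, or $Z_n\le-b$, with a negative verdict. The verdict is *right* if it is the sign of $\theta_j$, and *wrong* otherwise.

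## 3 EXPECTED COST FROM ONE ERROR-FREE EPOCH

The algorithm uses the boundaries

$$B=\log(4p\ell_0),\qquad A_h=\log\frac{p\pi^2h^2}{6\delta},\qquad\text{where }\ell_0=\max\{2,\ell\}.$$

> **Selective–Certify, epoch $h=1,2,\ldots$** (Anonymous, 2027). All labels begin the epoch unscreened.
> 1. Among eligible routes with no label screened negative, choose one minimizing $c(U(P))$. If there is none, go to Step 4.
> 2. *Screen* its unscreened labels in turn at $(+B,-B)$. After a negative verdict, return to Step 1.
> 3. *Verify* the labels of the route at $(+A_h,-B)$. If all verdicts are positive, deploy the route and stop. Otherwise begin the next epoch.
> 4. Reduce the labels screened negative to a blocking set and *verify* its members at $(+B,-A_h)$. If all verdicts are negative, answer "infeasible" and stop. Otherwise begin the next epoch.

An *ordering rule* settles ties, test order and the reduction in Step 4. The *script* of an epoch is the list of tests it performs when every verdict is right. Given $\theta$ and the ordering rule, the script is not random. Let $S_\theta$ be the set of labels screened in the first script, and $J_\theta$ the set verified in it.

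**Theorem 1 (Correct answer and two-sided cost).** *On every sign assignment, Selective–Certify stops with finite expected query count. With probability at least $1-\delta$, it deploys no negative edge and its answer is correct. Moreover,*

$$\mathbb E_\theta N=c(J_\theta)\,\ell+c(S_\theta)\log(4p\ell_0)+O(1),\tag{1}$$

*where the remainder is bounded in absolute value by a function of $p$ and $\max_jc_j$ alone. On feasible instances, $c(J_\theta)=C_\theta(u)$. Under random ordering, the two coefficients in (1) are replaced by their expectations.*

This contains all of the source's Theorem 1. As $\delta\downarrow0$, formula (1) gives $\mathbb E_\theta N=C_\theta(u)\ell+O_\theta(\log\ell)$ on feasible instances, which is the source's (3). The upper half of (1) is the source's (4). On infeasible instances, (1) gives the stated bound $O_\theta(\ell+\log\ell)$.

**Why one split is enough.** Every scripted test has its wrong boundary at distance $B$. The run therefore contains a wrong verdict with probability at most $2pe^{-B}=1/(2\ell_0)$. After such a verdict, finishing takes $O(\ell_0)$ expected queries, whichever tests are involved. The product is $O(1)$. What remains is the script, in which a screen costs $c_jB+O(1)$ and a verification costs $c_j\ell+O(1)$. Appendix B gives the complete proof.

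**Worked script.** Take three eligible one-edge routes with labels $1,2,3$ and $c_1<c_2<c_3$. Under signs $(-,+,+)$, the script screens labels 1 and 2 and then verifies label 2. Hence $\mathbb E_\theta N=c_2\ell+(c_1+c_2)B+O(1)$. If all signs are negative, the script screens and verifies all three labels, and $\mathbb E_\theta N=(c_1+c_2+c_3)(\ell+B)+O(1)$.

**Where the argument fits in earlier work.** The source already defines $S_\theta$ through noiseless search, and it already multiplies an $O(1/\ell)$ probability by an $O(\ell)$ cost. That balance comes from explore–verify (Karnin, 2016). The source's union bound for correctness and its observation that right screens select a cheapest positive route are reused here. The change is to extend the noiseless comparison through verification and to use it as the only decomposition, for both directions of (1). Following an ideal run until its first failure is itself a familiar device, for example in the identical-until-bad arguments of Bellare & Rogaway (2006).

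The error bound for one test and the identity for stopped sums are due to Wald (1944; 1945). Upper bounds on mean test length also follow from the overshoot inequality of Lorden (1970) or the renewal bound of Stone (1972). Neither is used here. For Gaussian steps, the usual renewal sum reduces to the mean of the distribution of Birnbaum & Saunders (1969), and that short calculation is included.

## 4 SCOPE AND CONCLUSION

Up to a constant, Selective–Certify costs what its error-free first epoch costs. Formula (1) describes this algorithm only. It does not say that the screening coefficient, or the leading coefficient on infeasible instances, is the best possible.

The source also shows in an appendix that no safe policy improves on the feasible coefficient $C_\theta(u)$. Theorem 1 no longer depends on that fact, but Appendix C reproves it for completeness. The source's checkpoint, packet, preview and unknown-mean extensions are not treated.

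## AI USE STATEMENT

This note and its proofs were produced by an AI system. They have not been machine-checked or independently reviewed.

## A CONVENTIONS AND QUERY ACCOUNTING

**Constants and ordering.** In the proofs, constants in $O(\cdot)$ depend only on $p$ and $\max_jc_j$. The ordering rule may use earlier verdicts and a random seed independent of the observations. It suffices to treat a fixed seed, because averaging (1) over the seed gives the claim for random ordering.

**Fresh tests.** The past determines whether a test starts, as well as its label and boundaries. Its observations are new. Bounds for a single test therefore hold conditionally on everything that precedes it.

**Wald's identity.** If $Z_n$ is a sum of $n$ independent, identically distributed, integrable steps and $\tau$ is a stopping time with finite mean, then $\mathbb EZ_\tau=\mathbb EZ_1\,\mathbb E\tau$. This follows by summing $\mathbb E[(Z_n-Z_{n-1})\mathbf 1\{\tau\ge n\}]=\mathbb EZ_1\,\mathbb P(\tau\ge n)$ over $n\ge1$.

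## B MIXED-SIGN COST AND CORRECTNESS

### B.1 One test

**Lemma 2 (Error and mean length).** *Suppose a test of label $j$ has its right boundary at distance $a>0$ and its wrong boundary at distance $b>0$. Its verdict is wrong with probability at most $e^{-b}$, and its length $\tau$ satisfies*

$$(1-e^{-b})\,c_ja-c_j\;\le\;\mathbb E\tau\;\le\;c_ja+c_j+1.$$

*Proof.* By reflection, assume $\theta_j>0$. The steps of $Z_n$ are then $\mathcal N(1/c_j,2/c_j)$. So $Z_n$ has the law of $t+\sqrt{2t}\,\xi$, where $t=n/c_j$ and $\xi$ is standard normal. Solving the quadratic in $\sqrt t$ shows that, for $t\ge0$,

$$t+\sqrt{2t}\,\xi<a\quad\Longleftrightarrow\quad t<W:=a+\xi^2-\xi\sqrt{\xi^2+2a}.$$

The last term of $W$ is odd in $\xi$, so $\mathbb EW=a+1$. Since $\tau>n$ implies $Z_n<a$,

$$\mathbb E\tau\le\sum_{n\ge0}\mathbb P(Z_n<a)=\sum_{n\ge0}\mathbb P(n<c_jW)=\mathbb E\lceil c_jW\rceil\le c_j(a+1)+1.$$

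Next, $e^{-Z_n}$ is a martingale of mean one, so $\mathbb Ee^{-Z_\tau}\le1$ by Fatou's lemma. Markov's inequality gives $\mathbb P(Z_\tau\le-b)\le e^{-b}$. Finally, $z\ge a\mathbf 1\{z\ge a\}-e^{-z}$ for every real $z$. Wald's identity therefore gives $\mathbb E\tau=c_j\mathbb EZ_\tau\ge c_j\{a(1-e^{-b})-1\}$. □

### B.2 Splitting at the first wrong verdict

*Proof of Theorem 1.*

**The script.** An epoch has at most $p$ screens and $p$ verifications. A verification puts $A_h$ on the side reported by the screen, which in the script is the true side. Thus every scripted test has its wrong boundary at distance $B$.

An epoch follows its script up to and including its first wrong verdict. By Lemma 2, given the earlier epochs, it contains a wrong verdict with probability at most

$$q:=2pe^{-B}=\frac1{2\ell_0}\le\frac14.$$

An epoch with no wrong verdict ends the run, because its verifications agree with its screens. Put $L=\ell_0+\log(4p)$. Then

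$$B\le L,\qquad A_h\le L+2\log h\le hL,\qquad qL=O(1).\tag{2}$$

Write $N=N_0+N_1$, where $N_1$ counts the queries of tests started after the first wrong verdict of the run. If there is no wrong verdict, $N_1=0$.

**Up to the first wrong verdict.** The tests counted in $N_0$ form an initial segment of the first script. A scripted test is counted exactly when all earlier verdicts are right, which has probability at least $1-q$. Let $j$ be its label and $a\in\{B,A_1\}$ the distance of its right boundary. By Lemma 2 and $e^{-B}\le q$, its expected contribution lies between $(1-2q)c_ja-c_j$ and $c_ja+c_j+1$. By (2), both bounds equal $c_ja+O(1)$. Summing over the script gives

$$\mathbb E_\theta N_0=c(J_\theta)A_1+c(S_\theta)B+O(1).$$

**After the first wrong verdict.** For $k\le2p$, consider the event that epoch $h$ starts a $k$th test and that some earlier verdict of the run was wrong. It requires a wrong verdict in each of the first $\max\{1,h-1\}$ epochs. Its probability is therefore at most $q^{\max\{1,h-1\}}\le q\,4^{2-h}$. The event is decided before the test starts, so by Lemma 2 and (2) the test has conditional mean length $O(hL)$. Hence

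$$\mathbb E_\theta N_1\le\sum_{h\ge1}2p\cdot q\,4^{2-h}\cdot O(hL)=O(qL)=O(1).$$

Since $A_1=\ell+O(1)$, adding the two estimates proves (1) on every instance. In particular, $\mathbb E_\theta N$ is finite. Every restart uses a query, so the run stops almost surely.

**The feasible coefficient.** Right screens never exclude a positive eligible route. On a feasible instance the script therefore reaches Step 3. Its route is positive, and it is cheapest in a family containing every positive eligible route. Thus $c(J_\theta)=C_\theta(u)$.

**Correctness.** A negative deployment or an incorrect answer requires accepting a route with a negative label, or a blocking set with a positive label. In either case, one of the at most $p$ verifications of some epoch $h$ gives a wrong verdict at distance $A_h$. By Lemma 2, this has probability at most $\sum_{h\ge1}pe^{-A_h}=\delta$. □

## C THE LOWER BOUND FOR ALL SAFE POLICIES

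The following bound is from Appendix B.1 of the source and is not used above. The proof is the standard change of measure (Kaufmann et al., 2016), written as one application of Jensen's inequality. Degenne & Serré (2026) give much more general inequalities of this kind.

**Proposition 3 (The feasible coefficient is optimal).** *Suppose a policy deploys a negative edge with probability at most $\delta$ under every sign assignment. Suppose also that, under a feasible $\theta$, it deploys a positive eligible route with probability at least $1-2\delta$. Then*

$$\mathbb E_\theta N\ge(1-2\delta)\,C_\theta(u)\,\ell-(\log2)\sum_{j:\theta_j>0}c_j.$$

*Proof.* Assume $\mathbb E_\theta N<\infty$ and fix a positive label $j$. Let $D_j$ be the event that an edge with label $j$ is deployed. Let $N_j$ count the queries of $j$, and let $Z$ be $2\gamma_j/\sigma^2$ times the sum of their outcomes. Each query is chosen before its outcome is seen, so the summation behind Wald's identity gives $\mathbb E_\theta N_j=c_j\mathbb E_\theta Z$.

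Let $\theta'$ be $\theta$ with the sign of $j$ reversed. On runs with finitely many queries, $e^{-Z}$ is the likelihood ratio of $\theta'$ to $\theta$. Safety gives $\mathbb P_{\theta'}(D_j)\le\delta$, so by Jensen's inequality,

$$\exp\{\ell\,\mathbb P_\theta(D_j)-\mathbb E_\theta Z\}\le\mathbb E_\theta\,e^{\ell\mathbf 1_{D_j}-Z}\le e^{\ell}\,\mathbb P_{\theta'}(D_j)+1\le2.$$

Thus $\mathbb E_\theta N_j\ge c_j\{\ell\,\mathbb P_\theta(D_j)-\log2\}$. Now sum over the positive labels. The claim follows because $\sum_{j:\theta_j>0}c_j\mathbf 1_{D_j}\ge C_\theta(u)$ with probability at least $1-2\delta$. □

## D STEP-LEVEL COMPARISON WITH THE SOURCE PROOF

| Step | Source | This note |
|---|---|---|
| Upper bound on test length | Lemma 13: integrability, monotone normal hazard, mean overshoot, Wald's identity | One tail sum and a quadratic |
| Screens outside $S_\theta$ | Label-by-label estimate, its equation (7) | Part of $N_1$ |
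| Routes and obstructions verified after a wrong screen | Estimates conditioned on the screening outcome | Part of $N_1$ |
| Restarts | Per-epoch cost expansion, then weighted sums of $A_h$ and $B$ | Part of $N_1$ |
| Finite stopping and infeasible cost | A separate per-epoch bound | Read from (1) |
| Lower bound on the algorithm's cost | Lemma 3: relative-entropy chain rule, data processing and localization, combined with safety and completion | $N\ge N_0$ and Wald's identity for one test |
| Correctness and optimality of the selected route | Union bound and optimism | Unchanged |
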